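# Extracting Consensus Motifs with Optional Wildcards: Guarantees from the Comparison Graph Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A yes-no sample of $m$ ordered pairs of strings is also a directed graph with $m$ arcs. The best consensus motif problem asks for a motif with as many good pairs as possible, a pair being good when its first string is accepted and its second is rejected. We ask how many good pairs the graph guarantees, whatever the strings are. For motifs built from letter classes and the optional wildcard $x(0,1)$, we give a polynomial-time algorithm whose number of good pairs is at least $1/66$ of the carving width of the graph. Conversely, every graph comes from a binary sample on which no motif built from classes and gaps has more good pairs than twice the cutwidth. With $x(0,1)$ available, a family of graphs therefore guarantees a constant fraction of the pairs if and only if its cutwidth is linear in $m$. In particular, for any disjoint sets $P$ and $N$ of nonempty strings, we find a motif that is good for at least $1/50$ of $P\times N$. This is a constant-factor approximation for such samples, and we show that they admit no approximation scheme unless P = NP. The lower bounds on good pairs do not depend on the alphabet or the string lengths, but their proofs need gaps that may be empty.

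**Keywords:** algorithms and computational complexity, motif discovery, graph width

## 1 Introduction

A motif in the notation of PROSITE [2] is a sequence of letter classes and gaps. For instance, [AC]-$x(0,1)$-V-$x(2,4)$-H describes A or C, then at most one arbitrary symbol, then V, then two to four arbitrary symbols, and finally H. We call $x(0,1)$ the *optional wildcard*.

Tateishi, Maruyama and Miyano [12] formulated the search for such motifs as the *best consensus motif* (BCM) problem. Its input is a set of $m$ pairs $(\alpha,\beta)$ of distinct strings. Its objective is the number of *good* pairs, those in which the motif accepts $\alpha$ and rejects $\beta$. They proved NP-completeness, even for samples of the form $P\times N$. For motifs without variable gaps, on strings of length $n$ over $s$ letters, their greedy algorithm achieves $\frac m4\left(\frac{s+1}{2s}\right)^{n-1}$ good pairs. They asked for an approximation algorithm for motifs with variable gaps.

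Related formulations score a pattern against two sets of strings. Patterns with possibly empty gaps go back to Shinohara [10]. Inenaga et al. [3] and Takeda et al. [11] find best patterns of this kind by exact search with pruning, and Petersen [5] studies their Boolean combinations. The formulation in [12] has an additional ingredient: it specifies which example is to be compared with which. These comparisons form a graph, which raises the following question.

> Which comparison graphs guarantee a motif that is good for a constant fraction of the pairs, no matter which strings are placed at the vertices?

We know of no earlier treatment of this question. We answer it for motifs that may use the optional wildcard. Let $g(D)$ be the number of good pairs guaranteed by a graph $D$ with $m$ arcs, and let $\mathrm{ctw}(D)$ and $\mathrm{crw}(D)$ be its cutwidth and carving width. We prove

$$
\frac{\mathrm{ctw}(D)}{264\,\lceil\log_2(2m/\mathrm{ctw}(D))\rceil}\;\le\;\frac{\mathrm{crw}(D)}{66}\;\le\; g(D)\;\le\;2\,\mathrm{ctw}(D).
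$$

Thus the graphs in question are exactly those of linear cutwidth. They include complete bipartite graphs, which correspond to samples $P\times N$. They also include bounded-degree expanders, so a bounded number of comparisons per example is enough. The lower bound is attained in polynomial time. For samples $P\times N$ we obtain approximation ratio 50, and we exclude an approximation scheme unless P = NP.

A motif looks like a conjunction, so its negation need not be a motif. The main observation is that, among strings with a fixed number of occurrences of a letter, two kinds of disjunction can also be expressed exactly by motifs. Each such test can then be run in both directions, and a bounded number of them suffices to isolate a string.

The lower bounds use gaps that may be empty. All gaps in the type $\Omega_\infty$ of [12] are nonempty, and for that type we prove only the upper bound and the hardness result.

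Section 2 fixes the definitions. Section 3 proves the two negative results, and Section 4 gives the algorithm and the characterization.

## 2 Comparison Graph of a Yes-No Sample

Let $\Sigma$ be an alphabet of size $s\ge2$. All examples are nonempty strings over $\Sigma$. We follow the terminology of [12].

**Definition 1** A *class* is a nonempty subset of $\Sigma$. A *gap* is the set of all strings whose lengths lie in a given nonempty interval, finite or infinite, of nonnegative integers. A *type* is a family of sets of strings. A *motif* of type $\Omega$ is a sequence $\pi=\pi_1\cdots\pi_r$ of members of $\Omega$, and it *accepts* the strings in their concatenation $L(\pi)$. We use the following types:

- $\Omega_1$ consists of the classes.
- $\Omega_\varepsilon$ consists of the classes and the optional wildcard $\Sigma\cup\{\varepsilon\}$, where $\varepsilon$ is the empty string.
- $\Omega_*$ consists of all classes and all gaps.

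The type $\Omega_\infty$ of [12] consists of the classes, $\Sigma^+$, and the bounded gaps that exclude $\varepsilon$. Hence $\Omega_1\subseteq\Omega_\infty\subseteq\Omega_*$.

A *yes-no sample* $S$ is a nonempty finite set of ordered pairs of distinct strings. We write $\mathrm{cost}(S,\pi)$ for the number of $(\alpha,\beta)\in S$ with $\alpha\in L(\pi)$ and $\beta\notin L(\pi)$. Its maximum over motifs of type $\Omega$ is $\mathrm{opt}_\Omega(S)$. A *product sample* is a sample $P\times N$ with $P\cap N=\emptyset$.

**Definition 2** The *comparison graph* $D(S)$ has as its vertex set $V$ the strings occurring in $S$, and as its arcs the pairs in $S$. For a directed graph $D$ with at least one arc and without loops, parallel arcs or isolated vertices, let

$$
g_\Omega(D)=\min\{\mathrm{opt}_\Omega(S)\mid S\text{ is a sample over }\Sigma\text{ with }D(S)\cong D\}.
$$

For $X\subseteq V$, let $\partial X$ be the number of arcs, in either direction, with exactly one end in $X$. We write $\deg(c)=\partial\{c\}$.

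**Definition 3** The *cutwidth* $\mathrm{ctw}(D)$ is the minimum, over all orderings of $V$, of the largest value of $\partial X$ on an initial segment $X$. A *carving* splits $V$ into two nonempty parts and recursively splits each part until only singletons remain. The *carving width* $\mathrm{crw}(D)$ [8] is the minimum, over all carvings, of the largest value of $\partial X$ on a set $X$ that appears.

**Example 1** Let $P$ consist of the $m$ binary strings of length $m$ with exactly one 1, and let $N=\{0^m\}$. The comparison graph is a star, of cutwidth $\lceil m/2\rceil$. A motif of type $\Omega_1$ that accepts two members of $P$ also accepts $0^m$, so $\mathrm{opt}_{\Omega_1}(P\times N)=1$. Large width therefore gives no guarantee for $\Omega_1$.

## 3 Good Pairs Can Be Scarce and Hard to Maximize

**Theorem 1**

(1) *For every $D$, there is a sample $S$ of binary strings of equal length with $D(S)\cong D$ and $\mathrm{opt}_{\Omega_*}(S)\le2\,\mathrm{ctw}(D)$.*

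(2) *There is a constant $\delta>0$ such that, for every type with $\Omega_1\subseteq\Omega\subseteq\Omega_*$, it is NP-hard to find a motif of cost at least $(1-\delta)\,\mathrm{opt}_\Omega(S)$. This holds for product samples over $\{0,1\}$.*

*Proof.* (1) Take an ordering $v_0,\dots,v_n$ attaining the cutwidth, and place $\gamma_i=0^i1^{n-i}$ at $v_i$.

CLAIM 1. For every motif $\pi$ of type $\Omega_*$, the set $\{i\mid\gamma_i\in L(\pi)\}$ is an interval.

*Proof.* Suppose that $\pi=\pi_1\cdots\pi_r$ accepts $\gamma_i$ and $\gamma_k$, and let $i<j<k$. Let $0=b_0\le\dots\le b_r=n$ and $0=b'_0\le\dots\le b'_r=n$ be the positions at which the components end in the two matches. Write $j=(1-\lambda)i+\lambda k$, and put

$$
b''_t=\lfloor(1-\lambda)b_t+\lambda b'_t\rfloor .
$$

Any integer bounds satisfied by both $b_t-b_{t-1}$ and $b'_t-b'_{t-1}$ are satisfied by $b''_t-b''_{t-1}$. Hence every component receives a permitted length.

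If the class $\pi_t$ contains 0 but not 1, then $b_t\le i$ and $b'_t\le k$, so $b''_t\le j$. If it contains 1 but not 0, then $b_t\ge i+1$ and $b'_t\ge k+1$, so $b''_t\ge j+1$. Thus the $b''_t$ define a match of $\gamma_j$. □

An interval is the difference of two initial segments, so at most $2\,\mathrm{ctw}(D)$ arcs leave it. This proves (1).

(2) We reduce from minimum vertex cover in cubic graphs, which is NP-hard to approximate within some constant factor greater than 1 [1]. As in the reduction of [12], shortened negative examples will make variable gaps useless.

Let $G$ be cubic, with $r$ vertices and minimum cover size $\tau\ge r/2$. Add isolated vertices to obtain $W=10r$ vertices. Divide $n=4W$ positions into $W$ blocks of length 4, one for each vertex. The positive example $\alpha_u$ has 0110 in block $u$ and 0 elsewhere. The negative examples are:

- for each $u$, the three strings obtained by deleting one symbol from $\alpha_u$;
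- for each edge $uv$, the four strings of length $n$ with exactly two 1's, one in a middle position of block $u$ and one in a middle position of block $v$.

All these strings are distinct. There are $M=3W+6r=36r$ negative examples.

Given a minimum cover, require 0 in the middle positions of its blocks and allow any symbol in the other positions. This motif of type $\Omega_1$ has cost $M(W-\tau)$.

CLAIM 2. From any motif $\pi$ of type $\Omega_*$, one can compute a vertex cover of size at most $W-\mathrm{cost}(S,\pi)/M$.

*Proof.* If $\mathrm{cost}(S,\pi)\le9rM$, take all $r$ original vertices. Otherwise the set $A=\{u\mid\alpha_u\in L(\pi)\}$ has size $a>9r$. The sum of the minimum lengths of the components of $\pi$ is then at most $n$.

Suppose this sum is less than $n$. In a match of any $\alpha_u$, some gap exceeds its minimum length, and deleting a symbol there gives an accepted negative example. Therefore

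$$
\mathrm{cost}(S,\pi)\le a(M-a)\le W(M-W)=260r^2<9rM,
$$

a contradiction.

The sum thus equals $n$, and $\pi$ tests strings of length $n$ position by position. If an edge has both ends in $A$, all four of its negative examples are accepted. Let $e$ be the number of such edges. Since $4a>M$,

$$
\mathrm{cost}(S,\pi)\le a(M-4e)\le M(a-e).
$$

The vertices outside $A$, together with one end of each of these $e$ edges, form a cover of size at most $W-a+e$. □

Consequently $\mathrm{opt}_\Omega(S)=M(W-\tau)$. A motif of cost at least $(1-\delta)\,\mathrm{opt}_\Omega(S)$ yields a cover of size at most $\tau+\delta W\le(1+20\delta)\tau$. This proves (2). □

## 4 Approximating the Best Consensus Motif Problem for $\Omega_\varepsilon$

Let $\ell$ be the maximum length of the strings under consideration. We write $?$ for the class $\Sigma$, and $*$ for $\ell$ consecutive optional wildcards. On these strings, $*$ acts as $\Sigma^*$.

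Call $A\subseteq C$ *clean in $C$* if $A\in\{\emptyset,C\}$, or if there are motifs $\pi,\pi'$ of type $\Omega_\varepsilon$ with

$$
L(\pi)\cap C=A,\qquad L(\pi')\cap C=C\setminus A .
$$

Every arc between $A$ and $C\setminus A$ is good for one of these two motifs. If $A$ is clean in $C$ and $C'\subseteq C$, then $A\cap C'$ is clean in $C'$. Whenever we assert below that a set is clean, we exhibit the motifs.

We reduce the alphabet to two categories, as in the alphabet indexing of [9]. For $\emptyset\ne Z\subsetneq\Sigma$, the *image* $h_Z(\gamma)$ replaces each letter of $\gamma$ in $Z$ by 1 and every other letter by 0. In a motif, 1 and 0 stand for $Z$ and $\Sigma\setminus Z$.

Let $C_K$ be the set of strings of length at most $\ell$ whose images contain exactly $K$ ones. For such a string, let $p_1<\dots<p_K$ be the positions of these ones. For $1\le j<K$, say that *joint $j$* is *closed* if $p_{j+1}=p_j+1$, and *open* otherwise. Joints are indexed by the ranks of the ones, so their positions vary from string to string.

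**Lemma 1** *For every $J\subseteq\{1,\dots,K-1\}$, the set of strings in $C_K$ with an open joint in $J$ is clean in $C_K$.*

*Proof.* We may assume $J\ne\emptyset$. For the complement, use $*1g_11g_2\cdots g_{K-1}1*$, where $g_j$ is omitted for $j\in J$ and is $*$ otherwise. Its $K$ constants must match all $K$ ones, so it requires exactly that the joints in $J$ be closed.

For the set itself, cut the sequence $1,\dots,K$ between $j$ and $j+1$ for every $j\notin J$. Let the resulting blocks have sizes $l_1,\dots,l_r$, and put $k_0=0$ and $k_i=l_1+\dots+l_i$. Consider

$$
*\,1\,?^{\,l_1-1}*1\,?^{\,l_2-1}\cdots *1\,?^{\,l_r-1}*1\,* .
$$

This motif asks for $r+1$ ones, the $i$th and $(i+1)$st being at distance at least $l_i$.

Suppose that all joints in $J$ are closed. Then $p_{k_{i-1}+1}+l_i=p_{k_i}+1$. By induction, the $(i+1)$st constant must match a one of rank at least $k_i+1$. The last constant would need rank at least $K+1$, so the string is rejected.

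Suppose instead that block $u$ contains an open joint. Match the $i$th constant at $p_{k_{i-1}+1}$ for $i\le u$, and at $p_{k_{i-1}}$ for $i>u$. For $i\ne u$, the ranks used by constants $i$ and $i+1$ differ by $l_i$, so their distance is at least $l_i$. For $i=u$, the open joint gives $p_{k_u}-p_{k_{u-1}+1}\ge l_u$. The string is accepted. □

**Example 2** For $K=4$ and $J=\{1,3\}$, the second motif is $*1?*1?*1*$. It rejects 0110110. It accepts 1010110, where the first joint is open, and 0110101, where the third is open.

A disjunction of closed joints needs a different construction. It uses joints that are already known to be closed.

**Lemma 2** *Let $C_{K,J}$ consist of the strings in $C_K$ in which all joints in $J$ are closed. Let $T$ be a union of nonempty integer intervals $[a_1,b_1],\dots,[a_r,b_r]$ in $\{1,\dots,K-1\}$ such that*

$$
b_i+1\in J,\qquad a_{i+1}-1\in J,\qquad a_{i+1}\ge b_i+3\qquad(1\le i<r).
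$$

*Then the set of strings in $C_{K,J}$ with a closed joint in $T$ is clean in $C_{K,J}$.*

*Proof.* For the complement, use $*1g_11g_2\cdots g_{K-1}1*$, where $g_j$ is $?*$ for $j\in T$ and $*$ otherwise.

For the set itself, put $d_i=a_{i+1}-b_i-1\ge2$ and consider

$$
(*1)^{a_1-1}\;{*11}\;(*1)^{d_1-2}\;{*11}\;\cdots\;(*1)^{d_{r-1}-2}\;{*11}\;(*1)^{K-1-b_r}\,*,
$$

with $r$ copies of $*11$. A string in $C_K$ is accepted exactly when it has closed joints $j_1,\dots,j_r$ satisfying

$$
j_1\ge a_1,\qquad j_{i+1}-j_i\ge d_i\quad(1\le i<r),\qquad j_r\le b_r. \tag{1}
$$

Suppose that no joint in $T$ is closed. Then $j_i\ge a_i$ implies $j_i\ge b_i+1$, which implies $j_{i+1}\ge a_{i+1}$ when $i<r$. By induction $j_r>b_r$, so (1) cannot hold.

Suppose instead that $j\in[a_u,b_u]$ is closed. Choose $j_i=b_i+1$ for $i<u$, $j_u=j$, and $j_i=a_i-1$ for $i>u$. All these joints are closed in a string of $C_{K,J}$. For $i<u$ we have $j_i=b_i+1$ and $j_{i+1}\ge a_{i+1}$. For $u\le i<r$ we have $j_i\le b_i$ and $j_{i+1}=a_{i+1}-1$. Also $j_1\ge a_1$ and $j_r\le b_r$. Hence (1) holds. □

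Both lemmas also apply with 0 and 1 exchanged. We now combine them to find either a small balanced cut or a vertex of large weight and small degree. Following the larger side of each small cut is the idea behind the tangles of Robertson and Seymour [6].

**Theorem 2** *Given a sample $S$ and nonnegative rational weights $w$ on $V$ of total 1, one can compute in polynomial time a motif $\pi$ of type $\Omega_\varepsilon$, of cost $k=\mathrm{cost}(S,\pi)$, together with one of the following:*

(a) *a set $X\subseteq V$ with $1/3\le w(X)\le2/3$ and $\partial X\le22k$;*

(b) *a string $c\in V$ with $w(c)>1/3$ and $\deg(c)\le44k$.*

*Proof.* Call a set *light* if its weight is below $1/3$, *heavy* if its weight is above $2/3$, and *balanced* otherwise. The algorithm maintains a heavy set $C$, initially $V$, and uses two operations.

- To *test* a set $A$ that is clean in $C$, record its two motifs, if any. If $A$ or $C\setminus A$ is balanced, halt and return that set.
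- To *remove* a light set $A$ that is clean in $C$, test it and then replace $C$ by $C\setminus A$.

If a test does not halt, one of $A$ and $C\setminus A$ is heavy and the other is light, because $C$ is heavy. Thus removals keep $C$ heavy.

The output motif is the best one recorded during the entire run, or an arbitrary motif if none is recorded. At most $2k$ arcs join the two sides of any test. Hence

$$
\partial A\le\partial C+2k,\qquad\partial(C\setminus A)\le\partial C+2k,
$$

and after $i$ removals we have $\partial C\le2ik$. No branch of the algorithm will use more than 11 removals, and every test will follow at most 10 of them. A balanced set returned by a test therefore satisfies (a). From now on, assume that no test halts.

CLAIM 3. Let $f$ be an integer function on $C$ such that every set $\{f<t\}$ is clean in $C$. Then two removals make $f$ constant on $C$.

*Proof.* Test these sets, and choose the largest $t$ for which $\{f<t\}$ is light. Then $\{f\le t\}$ is heavy, so $\{f>t\}$ is light. Remove $\{f<t\}$ and then $\{f>t\}$. □

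CLAIM 4. Let $B_1,\dots,B_r\subseteq C$ be light, and suppose that every union $B_1\cup\dots\cup B_t$ is clean in $C$. Then one removal deletes $B_1\cup\dots\cup B_r$.

*Proof.* Test the unions in order. If one is light, the next has weight below $2/3$. It is not balanced, so it is light as well. Remove the last union. □

CLAIM 5. If $C\subseteq C_K$, then three removals make all strings in $C$ have the same closed joints.

*Proof.* For each $j$, test the set $O_j$ of strings in $C$ in which joint $j$ is open. This set is clean by Lemma 1. Let $J=\{j\mid O_j\text{ is light}\}$. For $j\notin J$, the strings of $C$ in which $j$ is closed form a light set, and this remains true as $C$ shrinks.

By Lemma 1 and Claim 4, one removal deletes $\bigcup_{j\in J}O_j$. Now $C\subseteq C_{K,J}$.

Number the maximal intervals of $\{1,\dots,K-1\}\setminus J$ from left to right. Let $T_1$ be the union of the odd-numbered intervals, and $T_2$ the union of the even-numbered ones. Every nonempty set $T_i\cap[1,t]$ satisfies the hypothesis of Lemma 2. Indeed, only its last interval can be truncated, and two successive intervals are separated by at least three indices, the first and last of which lie in $J$.

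By Lemma 2 and Claim 4, one removal deletes all strings with a closed joint in $T_1$, and one more does the same for $T_2$. In every remaining string, the closed joints are exactly those in $J$. □

It remains to choose the sets $Z$. Assign distinct vectors $v_\sigma\in\mathbb F_2^{\,b}$ to the letters, where $b=\lceil\log_2s\rceil$. Let $\mathcal Z$ list the sets $\{\sigma\mid\langle u,v_\sigma\rangle=1\}$ for $u\ne0$, omitting those equal to $\emptyset$ or $\Sigma$. This list has fewer than $2s$ members. Any two distinct letters are separated by $2^{b-1}$ members, which is at least half of the list. The algorithm is shown in Fig. 1.

```
1. Make the length constant, say n.                      (2 removals)
   Call the resulting set C*.
2. For each position i, starting again from C*:
       make the i-th letter constant, say c_i.           (2 removals)
   Let c = c_1 ... c_n.
3. For each Z in the list, starting again from C*:
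       make the number of ones in the image constant;    (2 removals)
       make the first symbol of the image constant;      (1 removal)
       apply Claim 5 to the ones;                        (3 removals)
       apply Claim 5 to the zeros.                       (3 removals)
       Call the resulting set C^Z.
4. Return c and the best recorded motif.
```

Figure 1: Separator algorithm. Any test may halt it early with a balanced set.

We check that the required sets are clean.

- In Step 1, length less than $t$ is expressed by $t-1$ optional wildcards, and length at least $t$ by $?^t*$. Claim 3 applies.
- In Step 2, order $\Sigma$ and apply Claim 3 to the rank of the $i$th letter. Both sides of a threshold are expressed by motifs $?^{i-1}Y?^{n-i}$, where $Y$ is a class.
- In Step 3, at least $t$ ones is expressed by $(*1)^t*$. Since the length is $n$, fewer than $t$ ones is expressed by $(*0)^{n-t+1}*$. Claim 3 applies.
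- For the first symbol, test with $1*$ and $0*$ and remove the light side.

Steps 1 and 3 together use at most 11 removals for each $Z$. Hence $C^Z$ is heavy and $\partial C^Z\le22k$.

The images of the strings in $C^Z$ have the same first symbol, the same sequence of lengths of runs of ones, and the same sequence of lengths of runs of zeros. These images are therefore identical. For each $i$, the heavy set $C^Z$ meets the heavy set found for position $i$ in Step 2. Thus the common image is $h_Z(c)$.

It follows that every $\gamma\in V\setminus\{c\}$ lies outside $C^Z$ for at least half of the members $Z$ of $\mathcal Z$. Averaging gives

$$
\tfrac12\,w(V\setminus\{c\})\le\frac1{|\mathcal Z|}\sum_{Z\in\mathcal Z}w(V\setminus C^Z)<\tfrac13 .
$$

Hence $c\in V$ and $w(c)>1/3$. Since the complement of each $C^Z$ is light, $c$ belongs to every $C^Z$. Each arc incident with $c$ is then counted in $\partial C^Z$ for at least half of the members of $\mathcal Z$. Therefore $\deg(c)/2\le22k$, which is (b).

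The algorithm performs $O(s\ell)$ tests. Each motif has $O(\ell^2)$ components and can be evaluated by dynamic programming, so the running time is polynomial. □

**Theorem 3** *In polynomial time one can compute:*

(1) *for every sample $S$, a motif $\pi$ of type $\Omega_\varepsilon$ with $\mathrm{cost}(S,\pi)\ge\mathrm{crw}(D(S))/66$;*

(2) *for every product sample $S=P\times N$, a motif $\pi$ of type $\Omega_\varepsilon$ with $\mathrm{cost}(S,\pi)\ge|P||N|/50$.*

*Proof.* (1) We build a carving from separators, adapting the method of [7]. To split a set $Y$ with $|Y|\ge2$, give each $\gamma\in Y$ weight proportional to the number of arcs between $\gamma$ and $V\setminus Y$. If $\partial Y=0$, use uniform weights on $Y$. Vertices outside $Y$ receive weight zero.

Apply Theorem 2 to the whole sample with these weights. In case (a), split $Y$ into $Y\cap X$ and $Y\setminus X$. In case (b), split it into $\{c\}$ and $Y\setminus\{c\}$. Both parts are nonempty in either case.

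There are $|V|-1$ calls. Output the best motif from all of them, and let $k$ be its cost. We show by induction that every set $Y$ in the carving satisfies $\partial Y\le66k$. Initially $\partial V=0$.

In case (a), each part has boundary at most

$$
\tfrac23\,\partial Y+22k\le66k .
$$

In case (b), $\partial\{c\}\le44k$. The number $q$ of arcs between $c$ and $V\setminus Y$ is at least $\partial Y/3$, so

$$
\partial(Y\setminus\{c\})=(\partial Y-q)+(\deg(c)-q)\le\tfrac13\,\partial Y+44k\le66k .
$$

Thus $\mathrm{crw}(D(S))\le66k$.

(2) Let $m=|P||N|$. Distribute weight $1/2$ uniformly over $P$ and weight $1/2$ uniformly over $N$, and apply Theorem 2 once.

In case (a), let $X$ contain a fraction $a$ of $P$ and a fraction $b$ of $N$. With $u=w(X)=(a+b)/2$,

$$
\frac{\partial X}{m}=a(1-b)+b(1-a)\ge2u(1-u)\ge\frac49 .
$$

Hence $k\ge2m/99>m/50$. In case (b), $w(c)>1/3$ forces $P=\{c\}$ or $N=\{c\}$. Then $\deg(c)=m$ and $k\ge m/44$. □

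We can now answer the question of Section 1.

**Corollary 1** *Let $\Omega_\varepsilon\subseteq\Omega\subseteq\Omega_*$.*

(1) *Every graph $D$ with $m$ arcs satisfies*

$$
\frac{\mathrm{ctw}(D)}{264\,\lceil\log_2(2m/\mathrm{ctw}(D))\rceil}\le\frac{\mathrm{crw}(D)}{66}\le g_\Omega(D)\le2\,\mathrm{ctw}(D).
$$

*In particular, over any family of graphs, $g_\Omega(D)/m$ is bounded away from zero if and only if $\mathrm{ctw}(D)/m$ is.*

(2) *On product samples, the BCM problem for $\Omega$ has a polynomial-time approximation algorithm of ratio 50. It has no polynomial-time approximation scheme unless P = NP.*

*Proof.* By Theorems 1 and 3, only the first inequality in (1) remains. We use a standard halving argument; compare [4]. We show that a graph with at most $m$ arcs and a carving of width at most $q$ has cutwidth at most $2qh+m/2^h$, for every integer $h\ge0$. Isolated vertices are allowed here, and the case $h=0$ is immediate.

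For $h\ge1$, descend the carving along $V=X_0\supset X_1\supset\dots\supset X_r$ until a singleton is reached. At each split, choose a part spanning at least as many arcs as the other. Then $Y_i=X_{i-1}\setminus X_i$ spans at most $m/2$ arcs, and the subgraph it induces has a carving of width at most $q$. Order each $Y_i$ by induction, and list $Y_1,\dots,Y_r,X_r$ in this order.

Consider an initial segment ending in $Y_i$. An arc crossing its boundary either lies inside $Y_i$ or is counted in $\partial X_{i-1}$ or $\partial X_i$. The number of such arcs is at most

$$
2q(h-1)+\frac{m/2}{2^{h-1}}+2q=2qh+\frac m{2^h}.
$$

Taking $h=\lceil\log_2(2m/\mathrm{ctw}(D))\rceil$ gives $\mathrm{ctw}(D)\le4h\cdot\mathrm{crw}(D)$. □

**Example 3** Suppose that $|V|\ge3$, and that every set containing between one third and two thirds of the vertices has boundary at least $\eta m$. With uniform weights, case (b) of Theorem 2 is impossible, so we obtain at least $\eta m/22$ good pairs. Thus, if equally many positive and negative examples are paired along a bounded-degree bipartite expander, a constant fraction of the comparisons is satisfied by one motif of type $\Omega_\varepsilon$. This holds even if the strings are chosen after the graph.

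**Example 4** The fraction $1/50$ in Theorem 3(2) cannot be replaced by a constant greater than $1/4$. Among the strings $\gamma_0,\dots,\gamma_{2p-1}$ in the proof of Theorem 1(1), make those with even index positive and those with odd index negative. By Claim 1, a motif accepting $a$ positive examples accepts at least $a-1$ negative ones. Its cost is at most $a(p-a+1)\le(p+1)^2/4$, out of $p^2$ pairs.

## 5 Conclusion

We asked which comparison graphs force a motif that is good for a constant fraction of the pairs. For motifs with letter classes and the optional wildcard, they are exactly the graphs of linear cutwidth, and a suitable motif can be found in polynomial time. On product samples this gives a constant approximation ratio, independent of the alphabet, the string lengths and the number of examples.

Three questions remain. First, when the cutwidth is much smaller than $m$, the bounds in Corollary 1 can differ by a logarithmic factor, and we do not know whether $g_{\Omega_\varepsilon}(D)$ is always proportional to the cutwidth. Second, the best guaranteed fraction for product samples lies between $1/50$ and $1/4$, and its value is undetermined. Third, our proof counts occurrences of a letter with $(*1)^t*$, which requires empty gaps. We do not know whether a constant fraction is also guaranteed for the type $\Omega_\infty$ of [12].

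## References

[1] Alimonti, P. and Kann, V., Some APX-completeness results for cubic graphs, *Theoret. Comput. Sci.* **237** (2000) 123–134.

[2] Bairoch, A., PROSITE: a dictionary of sites and patterns in proteins, *Nucleic Acids Res.* **19** (1991) 2241–2245.

[3] Inenaga, S., Bannai, H., Shinohara, A., Takeda, M. and Arikawa, S., Discovering best variable-length-don't-care patterns, *Proc. 5th International Conference on Discovery Science*, 2002.

[4] Korach, E. and Solel, N., Tree-width, path-width, and cutwidth, *Discrete Appl. Math.* **43** (1993) 97–101.

[5] Petersen, H., LIKE patterns and complexity, arXiv:1903.06195, 2019.

[6] Robertson, N. and Seymour, P.D., Graph minors. X. Obstructions to tree-decomposition, *J. Combin. Theory Ser. B* **52** (1991) 153–190.

[7] Robertson, N. and Seymour, P.D., Graph minors. XIII. The disjoint paths problem, *J. Combin. Theory Ser. B* **63** (1995) 65–110.

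[8] Seymour, P.D. and Thomas, R., Call routing and the ratcatcher, *Combinatorica* **14** (1994) 217–241.

[9] Shimozono, S., Shinohara, A., Shinohara, T., Miyano, S., Kuhara, S. and Arikawa, S., Knowledge acquisition from amino acid sequences by machine learning system BONSAI, *Transactions of Information Processing Society of Japan* **35** (1994) 2009–2018.

[10] Shinohara, T., Polynomial time inference of extended regular pattern languages, *Lecture Notes in Computer Science* **147** (1983) 115–127.

[11] Takeda, M., Inenaga, S., Bannai, H., Shinohara, A. and Arikawa, S., Discovering most classificatory patterns for very expressive pattern classes, *Proc. 6th International Conference on Discovery Science*, 2003.

[12] Tateishi, E., Maruyama, O. and Miyano, S., Extracting best consensus motifs from positive and negative examples, RIFIS-TR-CS-115, Research Institute of Fundamental Information Science, Kyushu University, 1995.
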